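# The Failure Probability of Greedy Bandit Learning on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-armed bandit, the greedy rule abandons the best arm with constant probability. When greedy agents see only their neighbors' samples, their disagreements supply some exploration. Which networks supply enough has been studied since Bala and Goyal, through sufficient conditions and simulations. We answer this question for agents who arrive in random order and rank arms by sample means or by posterior means under a common Beta prior. On every connected graph, the logarithm of the failure probability is determined, up to polylogarithmic factors, by an explicit and efficiently approximable domination parameter. For sample means with a default value below one, the failure probability vanishes on all instances if and only if the sum of the inverse degrees diverges. We also decide whether sparser networks are more reliable. Up to logarithmic factors in the exponent, they are when one success is enough to make the best arm attractive. Otherwise, adding edges can raise the exponent by a polynomial factor.

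## I. Introduction

A bandit algorithm must trade immediate reward against information. A self-interested user has little reason to make this trade, and picks the option that currently looks best. A population of such users with a common history runs the greedy algorithm. Banihashem et al. [1] showed that it abandons the best arm with constant probability, for both frequentist and Bayesian users. Failure can persist even when each user explores within a short episode [2].

Greedy can succeed when something else does the exploring. Diverse contexts can do so [3], and Slivkins, Xu and Zuo [4] characterized the reward structures that do. Restricting what users see is a third possibility. Immorlica et al. [5] designed a system of partial histories under which myopic users attain nearly optimal regret.

We consider restrictions that are given by a network. Bala and Goyal [6] introduced myopic agents who learn from the actions and rewards of their neighbors. They showed that infinitely many agents with disjoint neighborhoods and suitable priors ensure learning, while a small group observed by everyone can prevent it. In simulations, Zollman [7] found the cycle more reliable than the wheel, and the wheel more reliable than the complete graph. The resulting thesis, that less communication gives more reliable learning, is called the Zollman effect. Later simulations found it sensitive to the parameters [8].

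To our knowledge, no earlier result determines the failure probability on a general network, even approximately. The lower bounds of [1] concern a common history, and the guarantees of [5] concern a designed structure. Dominating sets appear in regret bounds for cooperative bandits [9], but the agents there explore deliberately.

**Our contribution:** We determine the failure exponent of greedy agents on every connected graph, under random arrivals. The relevant graph parameter depends on the instance through one integer $L$, the number of consecutive successes needed to lift an arm's estimate above the second-best mean. We define the sampled domination number $\Gamma_L(G)$, and prove in Theorem 3.1 that the failure probability is $\exp(-\tilde\Theta(\Gamma_L(G)))$. Corollary 3.2 shows that, at this precision, the Zollman effect holds exactly when $L\le 1$. Theorem 3.3 gives a necessary and sufficient condition for learning with sample means, and determines the exponent up to constants on regular graphs when $L=1$.

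## II. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $K\ge2$ Bernoulli arms with unknown means $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$. Let $\Delta=\mu_1-\mu_2$. The agents are the vertices of a connected undirected graph $G=(V,E)$ with $n\ge2$ vertices. Let $N[v]$ consist of $v$ and its neighbors, and put

$$w_v=\frac1{|N[v]|},\qquad W(G)=\sum_{v\in V}w_v\ge 1 .$$

For $x\in\mathbb R_{\ge0}^V$ we write $x(S)=\sum_{u\in S}x_u$ and $|x|=x(V)$.

Each agent arrives at the points of an independent Poisson process of rate one. Thus successive arrivals are independent uniformly random agents. The times and identities of the arrivals form the *schedule*. An arriving agent $v$ pulls one arm, and the agents in $N[v]$ see the arm and its reward. Samples are not forwarded.

Each arrival carries a potential reward for every arm and a uniformly random priority order of the arms, used to break ties. These variables are independent of each other and of the schedule.

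### B. Indices

An agent who has seen $k$ samples of an arm, with sum $s$, gives it the *index*

$$\frac{s+bm}{k+b}\quad\text{if }k\ge1,\qquad m\quad\text{if }k=0 .$$

We allow two cases.

- If $b>0$ and $0<m<1$, the index is the posterior mean under a Beta prior with mean $m$ and strength $b$.
- If $b=0$ and $m\ge0$, it is the sample mean with default value $m$. Taking $m>1$ makes agents try unseen arms first.

Let $h_j$ be the index after $j$ successes and no failures, and define

$$L=\min\{j\ge0:h_j>\mu_2\}.$$

Sample means always have $L\le1$. Under the uniform prior, $h_j=(j+1)/(j+2)$, so every value of $L$ occurs. The instance is *generic* if $L=0$ or $h_{L-1}<\mu_2$.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend on $K,\mu,b,m$, and never on the graph.

### C. Regret

Let $a_t$ be the arm pulled at the $t$th arrival, and let $R(T)=\mathbb E\sum_{t\le T}(\mu_1-\mu_{a_t})$. *Failure* is the event $\mathcal F$ that arm 1 is pulled only finitely often. Outside $\mathcal F$, almost surely only finitely many pulls are suboptimal (Lemma A.1). Bounded convergence gives

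$$\Delta\,\mathbb P(\mathcal F)\le\liminf_{T\to\infty}\frac{R(T)}T\le\limsup_{T\to\infty}\frac{R(T)}T\le\mathbb P(\mathcal F).$$

We therefore study the *failure exponent* $\mathcal E(G)=-\ln\mathbb P(\mathcal F)$.

### D. Sampled Domination

Place $\Pi_u\sim\mathrm{Poisson}(w_u)$ *tokens* on each vertex $u$, independently. A token stands for a pull made with almost no data, since $u$ is the first arrival in $N[u]$ with probability $w_u$.

A vector $x\in\mathbb Z_{\ge0}^V$ places $x_u$ *hubs* on each vertex $u$. It *covers* the vertex $u$, and the tokens on $u$, if $x(N[u])\ge1$. It is *feasible* if

$$\#\{\text{uncovered tokens in }N[v]\}<L+x(N[v])\qquad\text{for all }v\in V. \tag{1}$$

Let $\mathrm{cost}_L(\Pi)$ be the least $|x|$ of a feasible vector. The *sampled domination number* is

$$\Gamma_L(G)=\mathbb E\,\mathrm{cost}_L(\Pi).$$

For $L=0$, condition (1) says that every vertex is covered, so $\Gamma_0$ is the ordinary domination number. For $L=1$, it says that every token is covered. Lemma A.5 shows how to approximate $\Gamma_L$ by linear programming.

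The all-ones vector is feasible, so $\mathrm{cost}_L\le n$. Since $\sum_vw(N[v])=n$, some $v$ has $w(N[v])\ge1$. If $N[v]$ holds at least $L$ tokens, then $x=0$ is infeasible. Hence

$$\Gamma_L(G)\ge c_L:=\mathbb P(\mathrm{Poisson}(1)\ge L)>0. \tag{2}$$

## III. Algorithm: Greedy on a Network

Each agent keeps a count and a sum of rewards for every arm. It knows nothing about the graph and draws no inference from its neighbors' choices.

**Algorithm 1: Greedy on a network**

1. Every agent gives every arm the index $m$.
2. At each arrival, of an agent $v$:
   - $v$ pulls an arm of largest index, breaking ties by the priority order.
   - Every agent in $N[v]$ records the reward and updates its index of that arm.

### A. Theoretical Result

**Theorem 3.1.** *For every generic instance and every connected graph $G$,*

$$\frac{c\,\Gamma_L(G)}{(\ln n)^{2L+3}}\le\mathcal E(G)\le C\,\Gamma_L(G)\,(\ln n)^{2L+2}.$$

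*Proof.* There are three steps. In S1 we fix the schedule and bound the probability that bad rewards erase the early successes of arm 1. In S2 we account for unlikely schedules, by turning the law of the schedule given failure into a feasible vector. This proves the left inequality. In S3 we turn a feasible vector into a failure event, which proves the right inequality.

**S1. Rewards.** A *packing* is a vector $y\ge0$ with $y(N[u])\le1$ for all $u$. For demands $D\in\mathbb Z_{\ge0}^V$, linear programming duality gives

$$\Psi(D):=\max_{y\text{ packing}}\sum_vy_vD_v=\min\{|x|:x\ge0,\ x(N[v])\ge D_v\ \forall v\}.$$

On $\mathcal F$, every agent's final index of arm 1 is at most $\mu_2$ (Lemma A.1). So on $\mathcal F$, every agent $v$ who sees a sample of arm 1 satisfies

$$\sum_{\text{rewards }r\text{ of arm 1 seen by }v}(r-\mu_2)\le b(\mu_2-m). \tag{3}$$

Write the potential reward of arm 1 at an arrival as $\mathbb I\{Z\le\mu_1\}$, with $Z$ uniform on $[0,1]$. Label the arrival *lucky* if $Z\le\Delta/2$ and arm 1 has top priority, and *ordinary* otherwise. Arrivals are independently lucky with probability $p=\Delta/(2K)$. Let $\omega$ be the labeled schedule.

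Suppose $j_v$ is a function of $\omega$ such that at least $j_v$ lucky arrivals in $N[v]$ pull arm 1. Put $L'=\max(L,1)$ and $D_v=(j_v-L'+1)_+$. We claim that

$$\mathbb P(\mathcal F\mid\omega)\le e^{-c\Psi(D)}. \tag{4}$$

Let $\delta=\min\{1-\mu_2,\ L'(1-\mu_2)-b(\mu_2-m)\}$, which is positive by the definition of $L$. Let $Y_u$ be the running sum of $r-\mu_2$ over the ordinary arrivals at which $u$ pulls arm 1. Each lucky pull of arm 1 contributes $1-\mu_2$ to (3). So on $\mathcal F$, whenever $D_v\ge1$, the final values satisfy

$$\sum_{u\in N[v]}Y_u\le b(\mu_2-m)-j_v(1-\mu_2)\le-\delta D_v .$$

Take an optimal packing $y$ supported on $\{v:D_v\ge1\}$, and let $\lambda_u=y(N[u])\in[0,1]$. Multiplying by $y_v$ and summing gives $\sum_u\lambda_uY_u\le-\delta\Psi(D)$ on $\mathcal F$.

Given $\omega$, the past and the priority order, an ordinary reward $r$ of arm 1 has mean at least $\mu_1-\Delta/2$. By Hoeffding's lemma,

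$$\mathbb E\,e^{-4\Delta\lambda_u(r-\mu_2)}\le e^{-2\Delta^2\lambda_u+2\Delta^2\lambda_u^2}\le1 .$$

Thus $\exp(-4\Delta\sum_u\lambda_uY_u)$ is a nonnegative supermartingale given $\omega$. The maximal inequality proves (4) with $c=4\Delta\delta$.

We can now finish the left inequality for $L=0$. Here $m>\mu_2$, so on $\mathcal F$ every agent sees arm 1, and the sum in (3) is at most zero. Take a packing $y$ with $|y|=\Psi(\mathbf 1)$, and do not condition on $\omega$. Start a process at 1, and multiply it by

$$\exp\big(\lambda_u[\,2\Delta^2-4\Delta(r-\mu_2)\,]\big)$$

whenever an agent $u$ draws a reward $r$ from arm 1. By Hoeffding's lemma this is a supermartingale. On $\mathcal F$ its final value is at least $e^{2\Delta^2|y|}$. Together with Lemma A.2, this gives

$$\mathcal E(G)\ge2\Delta^2\Psi(\mathbf 1)\ge c\,\Gamma_0(G)/\ln n .$$

**S2. Schedules.** Assume $L\ge1$. Then $m<1$, so $h_j\ge m$ for all $j$.

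*Cells.* Divide the time interval $[0,1]$ into $M=4L^2\,n!$ equal slots. A *cell* is a triple consisting of an agent, a slot and a label. Let $\xi_i=1$ if cell $i$ contains an arrival, and call the cell *occupied* in that case. The $\xi_i$ are independent, with means $p_i\le1/M\le1/4$. A lucky cell has $p_i=1-e^{-p/M}\ge p/(2M)$.

Let $R_u$ be the set of cells whose agent lies in $N[u]$ and whose slot lies in $[0,w_u]$. Then

$$\sum_{i\in R_u}p_i\le1. \tag{5}$$

The $w_uM$ lucky cells of agent $u$ in $R_u$ are its *candidate cells*. A set of occupied candidate cells is *closed* if, whenever it contains a cell of agent $u$, it contains all occupied cells of $R_u$.

Every arrival in a closed set pulls arm 1. Indeed, it sees only earlier arrivals of that set. By induction these are successes on arm 1. So arm 1 has a largest index, and it has top priority.

We may therefore apply (4) with $j_v$ equal to the number of cells that have their agent in $N[v]$ and belong to some closed set. The demands $D$ are then functions of $\xi$. Let $P$ be the law of $\xi$, and let $Q$ be its law given $\mathcal F$. (S3 shows that $\mathbb P(\mathcal F)>0$.) Bayes' rule and (4) give

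$$\mathrm{KL}(Q\|P)=\mathbb E_Q\ln\frac{\mathbb P(\mathcal F\mid\xi)}{\mathbb P(\mathcal F)}\le\mathcal E(G)-c\,\mathbb E_Q\Psi(D). \tag{6}$$

In particular, both $\mathrm{KL}(Q\|P)$ and $\mathbb E_Q\Psi(D)$ are at most $C\mathcal E(G)$.

*One trial.* Let $\Lambda=C_1\ln n$, with $C_1$ chosen below, and let $\rho=\min\{p/4,\,1/(2L\Lambda)\}$. Draw the tokens $\Pi$. A trial keeps each token independently with probability $\rho$, and puts each kept token in a uniformly random candidate cell of its vertex.

Averaged over $\Pi$, the numbers of tokens in the candidate cells are independent $\mathrm{Poisson}(\rho/M)$ variables. So the probability $r_i$ that cell $i$ receives a token is at most $p_i/2$. It is zero for other cells.

Independently for each cell, draw $U_i$ uniformly from $[0,r_i]$ if the cell received a token, and from $(r_i,1]$ otherwise. Averaged over $\Pi$, the $U_i$ are independent and uniform on $[0,1]$. Lemma A.3 turns them into a sample $\xi\sim Q$ and a set $B$ of cells, with $\mathbb E|B|\le12\,\mathrm{KL}(Q\|P)$, such that for $i\notin B$,

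$$U_i\le p_i/2\ \Rightarrow\ \xi_i=1,\qquad U_i>2p_i\ \Rightarrow\ \xi_i=0. \tag{7}$$

By Lemma A.2, there is an integer vector $z$ with $z(N[v])\ge D_v(\xi)$ for all $v$ and $|z|\le18\Psi(D)\ln n$. Obtain $x'$ from $z$ by adding one hub on the agent of each cell in $B$. By (6),

$$\mathbb E|x'|\le C\,\mathcal E(G)\ln n. \tag{8}$$

For a nonempty set $\tau$ of at most $L$ tokens, let $R_\tau$ be the union of $R_u$ over the vertices $u$ of its tokens. Call $\tau$ *isolated* if:

1. its tokens are kept and lie in distinct cells;
2. no other token lies in $R_\tau$;
3. all remaining cells of $R_\tau$ have $U_i>2p_i$.

Suppose $\tau$ is isolated and $x'$ covers none of its tokens. Then $R_\tau\cap B=\emptyset$. By (7), the occupied cells of $R_\tau$ are exactly the cells of $\tau$, so these cells form a closed set.

Let $A$ be the union of all such sets $\tau$. Its tokens lie in distinct cells, each belonging to a closed set. Hence, for every $v$,

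$$\#\{\text{tokens of }A\text{ in }N[v]\}\le j_v\le L-1+D_v<L+x'(N[v]). \tag{9}$$

*Many trials.* Define

$$\Lambda_u=\sum_{u'\in N[u]}\Pi_{u'}\min(1,w_u/w_{u'}),$$

and call $\Pi$ *typical* if $\Lambda_u\le\Lambda$ for all $u$. Each $\Lambda_u$ is a sum of independent Poisson variables with weights in $[0,1]$, and its mean is at most 1. So $\mathbb Ee^{\Lambda_u}\le e^{e-1}$, and $\Pi$ is atypical with probability at most $ne^{2-\Lambda}$. A typical $\Pi$ has at most $n\Lambda$ tokens, because $\Pi_u\le\Lambda_u$.

Fix a typical $\Pi$ and a set $\tau$.

- Every agent has at least $4L^2$ candidate cells, so condition 1 has probability at least $\rho^L/2$.
- A token on $u'\in N[u]$ lands in $R_u$ with probability $\rho\min(1,w_u/w_{u'})$. So condition 2, which is independent of condition 1, has probability at least $1-\rho L\Lambda\ge1/2$.
- Given the positions of the tokens, condition 3 has probability at least $\prod_{i\in R_\tau}(1-2p_i)\ge16^{-L}$. Here we used (5) and $1-t\ge4^{-t}$ for $0\le t\le1/2$.

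Thus $\tau$ is isolated with probability at least $\pi=(\rho/16)^L/4$.

Run $k=\lceil C_2\pi^{-1}\ln n\rceil\le C(\ln n)^{L+1}$ trials, independently given $\Pi$. The probability that some $\tau$ is isolated in no trial is at most

$$ne^{2-\Lambda}+(n\Lambda)^Le^{-\pi k}.$$

Choose $C_1$, and then $C_2$, so that this is at most $c_L/(2n)$.

Outside this event, (9) and Lemma A.4 show that $kL$ times the sum of the $k$ vectors $x'$ is feasible for $\Pi$. On this event we use $\mathrm{cost}_L\le n$. Each trial satisfies (8), so

$$\Gamma_L(G)\le c_L/2+Ck^2\,\mathcal E(G)\ln n .$$

By (2), the first term is at most $\Gamma_L(G)/2$. This proves the left inequality.

**S3. A failure event.** We let the hubs arrive first and mislead their neighbors, a mechanism that goes back to [6].

Fix $0<\epsilon\le\mu_2/2$. If $L\ge1$, require also $6\epsilon<\mu_2-h_{L-1}$, which is possible for a generic instance. Let $\ell=\lceil C_3\ln n\rceil$, with $C_3$ large. Let $\Gamma^{(\ell)}$ be the expected cost when the tokens have means $\ell w_u$, and put $H=\lceil4\Gamma^{(\ell)}\rceil$. Lemma A.4 and (2) give

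$$H\le C\ell^{2L}\Gamma_L(G). \tag{10}$$

For $L=0$ this holds because the cost does not depend on the tokens.

Call the first $T_0=(K+1)\ell H$ arrivals the *opening*, and restart time when it ends. The later schedule is independent of the opening. A later arrival of $u$ is *early* if it occurs by time $\ell w_u$. Regard the early arrivals as tokens, which have means $\ell w_u$. With probability at least $1/2$, the later schedule has both of the following properties.

- The tokens have cost at most $H$. By Markov's inequality, this fails with probability at most $1/4$.
- For every $v$, at least $\ell/2$ arrivals occur in $N[v]$ by time $\ell w_v$. This fails with probability at most $ne^{-\ell/8}\le1/4$.

Condition on such a schedule. Adding hubs preserves feasibility, so we may choose a feasible $x$ with $|x|=H$. List its hubs with multiplicity, and prescribe the following opening.

1. Each listed hub in turn arrives $K\ell$ times, pulls the arms $1,\dots,K$ cyclically, and always receives 0.
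2. Each listed hub in turn arrives $\ell$ times, pulls arm 2, and always receives 1.

Each prescribed arm has a largest index when it is pulled. In part 1, it is a least sampled arm in the hub's data, and zeros cannot raise an index. In part 2, the hub has seen the same positive number of zeros on every arm, and only arm 2 has successes. Each step therefore needs only the right agent, the right top priority and the right reward. The opening has probability at least $(\eta/(nK))^{T_0}$, where $\eta=\min(1-\mu_1,\mu_2)$.

Condition also on this opening. Consider the event that, for all $v$ and $k$,

$$\text{the first }k\text{ later rewards of arm 2 seen by }v\text{ sum to at least }(\mu_2-\epsilon)k-\epsilon\ell. \tag{11}$$

A reward $r$ of arm 2 satisfies $\mathbb Ee^{-8\epsilon(r-\mu_2+\epsilon)}\le1$. By the maximal inequality, (11) fails with probability at most $ne^{-8\epsilon^2\ell}\le1/2$.

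On (11), we claim that every later arrival pulls arm 2, except possibly the early arrivals of uncovered agents. We argue by induction on the arrivals. Let $v$ arrive, and put $X=x(N[v])$. By the induction hypothesis and (1), $v$ has seen fewer than $L+X$ later pulls of arms other than 2. Let $k$ be the number of later pulls of arm 2 that it has seen.

Suppose $X=0$ and the arrival is not early. Feasibility forces $L\ge1$, and $v$ saw nothing in the opening. Every arm other than 2 has index at most $h_{L-1}$. Also $k\ge\ell/2-L\ge\ell/4$. For large $C_3$, the index of arm 2 is at least

$$(\mu_2-5\epsilon)\frac k{k+b}\ge\mu_2-6\epsilon>h_{L-1}.$$

Suppose $X\ge1$. In the opening, $v$ saw $\ell X$ zeros on each arm and $\ell X$ ones on arm 2. Every arm other than 2 has index at most

$$\frac{L+X+b}{\ell X}\le\frac{L+1+b}{\ell}.$$

For $\ell\ge b$, the index of arm 2 is at least

$$\frac{\ell X+(\mu_2-\epsilon)k-\epsilon\ell}{2\ell X+k+b}\ge\frac{\ell X/2+\mu_2k/2}{3\ell X+k}\ge\frac{\mu_2}6 ,$$

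which is strictly larger when $C_3$ is large.

In both cases $v$ pulls arm 2, which proves the claim. There are finitely many early arrivals, so $\mathcal F$ occurs. Hence $\mathbb P(\mathcal F)\ge\frac14(\eta/(nK))^{T_0}$, and so $\mathcal E(G)\le CH(\ln n)^2$. With (10), this is the right inequality. ∎

Theorem 3.1 reduces the Zollman effect to the question of whether $\Gamma_L$ is monotone in the edge set.

**Corollary 3.2.** *Fix a generic instance.*

*(a) If $L\le1$ and $G'$ is obtained from $G$ by adding edges, then $\mathcal E(G')\le C(\ln n)^9\,\mathcal E(G)$.*

*(b) If $L\ge2$, then for infinitely many $n$ there are connected graphs $G\subset G'$ on the same $n$ vertices with*

$$\mathcal E(G)\le C(\ln n)^{2L+2},\qquad\mathcal E(G')\ge\frac{c\,n^{1/3}}{(\ln n)^{2L+3}} .$$

*Proof.* (a) Adding edges cannot raise the domination number, which settles $L=0$. It also cannot raise any $w_u$. So the tokens of $G'$ can be coupled to form a subset of those of $G$. Hubs that cover all tokens in $G$ then do so in $G'$, which gives $\Gamma_1(G')\le\Gamma_1(G)$. Apply Theorem 3.1 to both graphs.

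(b) Let $G_{k,d}$ consist of a clique of $kd$ core vertices and $k$ outer vertices. Join each outer vertex to its own $d$ core vertices. Place one hub in the core, and one on every outer vertex that holds at least $L$ tokens. All core tokens are covered, and every neighborhood contains exactly one outer vertex. This placement is therefore feasible, and

$$\Gamma_L(G_{k,d})\le1+k/d^L. \tag{12}$$

Take $G=G_{d^2,d}$. Then $n=d^3+d^2$ and $\Gamma_L(G)\le2$.

Form $G'$ by dividing the outer vertices into $d$ groups of size $d$ and making each group a clique. Each group now holds a $\mathrm{Poisson}(1/2)$ number of tokens. If it holds at least $L$, then (1) requires a hub in the group or among its core neighbors. These $d$ vertex sets are disjoint, so $\Gamma_L(G')\ge cd$. Apply Theorem 3.1. ∎

Because of its logarithmic factors, Theorem 3.1 does not say exactly when the failure probability tends to zero. The next result does so for sample means. The quantity $W(G)$ is the Caro–Wei sum, the expected number of vertices that precede all their neighbors in a random order [10].

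**Theorem 3.3.** *Let $G$ be connected, and write $W=W(G)$.*

*(a) If $m<\mu_2$, then $\mathbb P(\mathcal F)\ge e^{-CW}$.*

*(b) If $L\le1$, then $\mathbb P(\mathcal F)\le C\ln^2(2W)/W$.*

*(c) If $L\le1$ and $G$ is regular, then $\mathbb P(\mathcal F)\le e^{-cW}$.*

*In particular, let the agents use sample means with a default value $m<1$. Along a sequence of connected graphs, $\mathbb P(\mathcal F)\to0$ for every instance if and only if $W\to\infty$.*

*Proof.* For (a) we bound the probability that everyone always pulls arm 2. For (b) and (c) we apply (4) to the agents who arrive before all their neighbors.

(a) Fix the schedule, and let $k_t$ be the number of earlier arrivals seen by arrival $t$. If $k_t=0$, let $E_t$ be the event that arm 2 has top priority at arrival $t$. Otherwise, let $E_t$ be the event that the potential rewards of arm 2 at those $k_t$ arrivals have average greater than $m$. On $\bigcap_tE_t$, induction shows that every arrival pulls arm 2.

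The probability of $E_t$ is $1/K$ if $k_t=0$, and at least $1-e^{-2k_t(\mu_2-m)^2}$ otherwise. In both cases it is at least $\exp(-Ce^{-ck_t})$. The events $E_t$ are increasing in independent Bernoulli variables. By Harris's inequality [10], the probability of their intersection is at least the product of their probabilities.

For each $k\ge0$, the $(k+1)$th arrival in $N[v]$ belongs to $v$ with probability $w_v$. Averaging over the schedule with Jensen's inequality gives

$$\mathbb P(\mathcal F)\ge\exp\Big(-C\sum_vw_v\sum_{k\ge0}e^{-ck}\Big)\ge e^{-CW}.$$

(b) Let $J$ be the set of agents $u$ for which the first arrival in $N[u]$ is a lucky arrival of $u$. Such an arrival has no data, so it pulls arm 1. Inequality (4), whose proof does not use genericity, therefore applies with $D_v=|J\cap N[v]|$.

Suppose $J\ne\emptyset$, and let $r=\max_vD_v$. The indicator of a maximizing vertex is a packing, and so is $\mathbf 1_J/r$. Therefore $\Psi(D)\ge\max(r,|J|/r)\ge\sqrt{|J|}$, and

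$$\mathbb P(\mathcal F)\le\mathbb E\,e^{-c\sqrt{|J|}} .$$

Fix $\epsilon\in(0,1]$. Let $X$ count the agents $u$ with a lucky arrival in $[0,\epsilon w_u]$. It is a sum of independent indicators with mean at least $\epsilon pW/2$. Let $X'$ count those among them for which $N[u]$ has another arrival in the same interval. Counting pairs of Poisson points gives $\mathbb EX'\le\epsilon^2pW$.

We have $|J|\ge X-X'$. The Chernoff bound for $\{X<\epsilon pW/4\}$ and Markov's inequality for $\{X'>\epsilon pW/8\}$ give

$$\mathbb P(\mathcal F)\le e^{-\epsilon pW/16}+8\epsilon+e^{-c\sqrt{\epsilon pW/8}} .$$

Take $\epsilon=C\ln^2(2W)/W$ with $C$ large. If this exceeds 1, the claim is trivial.

(c) If $G$ is $d$-regular, the packing $y\equiv1/(d+1)$ gives $\Psi(D)\ge|J|$. Before each of the first $\lceil W/2\rceil$ arrivals, fewer than $n/2$ agents have seen a sample. So each of these arrivals adds a member to $J$ with conditional probability at least $p/2$. By (4),

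$$\mathbb P(\mathcal F)\le\mathbb Ee^{-c|J|}\le\big(1-(1-e^{-c})p/2\big)^{W/2}.$$

For the final statement, sample means have $L\le1$, so (b) gives sufficiency. Since $m<1$, some instance has $\mu_2>m$, and (a) gives necessity. ∎

## IV. Examples

### A. Three Networks

We apply the results to the networks simulated in [7], using sample means with $m<\mu_2$.

| Network | $\Gamma_1$ | $W$ | $\mathbb P(\mathcal F)$ |
|---|---|---|---|
| Complete graph | $\Theta(1)$ | $1$ | $\Theta(1)$ |
| Wheel | $\Theta(1)$ | $\Theta(n)$ | $n^{-\Theta(1)}$ |
| Cycle | $\Theta(n)$ | $n/3$ | $e^{-\Theta(n)}$ |

Theorem 3.3 gives every bound in the last column except the lower bound for the wheel. For that bound, let the center make the first $K+1$ pulls. Let it receive a zero from each arm and then a one from arm 2. This has probability at least $cn^{-K-1}$. From then on, arm 2 is the only arm with a positive index for any agent.

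### B. Discussion

The three networks have the order observed in [7], with constant, polynomial and exponential failure probabilities. The first two rows also show that some logarithmic factor in Theorem 3.1 is unavoidable.

The dependence on $L$ is unavoidable as well. In $G_{k,d}$, the outer vertices have disjoint neighborhoods, and each one holding at least $L$ tokens requires a hub in its neighborhood. With (2) and (12), this gives

$$\Gamma_L(G_{k,d})=\Theta(1+k/d^L).$$

Taking $k=d^{L+1}$ separates $\Gamma_L$ from $\Gamma_{L+1}$ by a power of $n$. So no single graph parameter gives the failure exponent for all priors and instances.

An edge has two effects. It gives both endpoints data sooner, which reduces exploration. It also brings early successes in front of a common observer. The second effect can dominate when several successes are needed to overcome the prior, as in Corollary 3.2(b).

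## V. Conclusion

We determined the failure exponent of greedy bandit agents on every connected network, up to polylogarithmic factors. For sample means we obtained an exact criterion for learning. We also showed that the Zollman effect depends on whether one success suffices to overcome the prior. Our characterization assumes random arrivals and a common index rule, and its constants depend on the instance. It does not cover the synchronous rounds and heterogeneous priors of [6], [7], or gaps that shrink with $n$. These cases, and the optimal powers of the logarithm, remain open.

## Appendix: Additional Analysis

**Lemma A.1** (cf. the consensus argument in [6]). *Almost surely, the following hold. On $\mathcal F$, every agent's final index of arm 1 is at most $\mu_2$. Outside $\mathcal F$, only finitely many pulls are suboptimal.*

*Proof.* The arm chosen at an arrival is independent of that arrival's potential rewards. By the strong law, an agent's index of arm $a$ tends to $\mu_a$ if it sees that arm infinitely often.

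On $\mathcal F$, each agent pulls some arm $a\ne1$ infinitely often. At those pulls its index of arm 1 is at most its index of $a$, which tends to $\mu_a\le\mu_2$.

Outside $\mathcal F$, some agent $u$ pulls arm 1 infinitely often. For every $v\in N[u]$, the index of arm 1 then tends to $\mu_1$. The same comparison shows that $v$ pulls the other arms finitely often. So $v$ pulls arm 1 infinitely often, and connectivity extends the conclusion to all agents. ∎

**Lemma A.2** (randomized rounding, cf. [11]). *For every $x\in\mathbb R_{\ge0}^V$ there is $z\in\mathbb Z_{\ge0}^V$ with $|z|\le18|x|\ln n$ such that $z(N[v])\ge x(N[v])$ whenever $x(N[v])\ge1$.*

*Proof.* If $|x|<1$, take $z=0$. Otherwise, let $z$ count $\lceil16|x|\ln n\rceil\le18|x|\ln n$ independent samples from the distribution $x/|x|$.

If $x(N[v])\ge1$, then $z(N[v])$ is binomial with mean at least $16x(N[v])\ln n$. It is less than half its mean with probability at most $n^{-2}$. A union bound over $v$ finishes the proof. ∎

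The next lemma adapts Marton's sequential coupling [12] to rare events.

**Lemma A.3.** *Let $P$ be a finite product of Bernoulli laws with means $p_i\in(0,1/2]$, and let $Q$ be any law on the same space. Let the $U_i$ be independent and uniform on $[0,1]$. There is a function $\xi$ of $U$, with law $Q$, such that the set $B$ of indices violating (7) satisfies $\mathbb E|B|\le12\,\mathrm{KL}(Q\|P)$.*

*Proof.* Order the indices. Set $\xi_i=\mathbb I\{U_i\le q_i\}$, where $q_i=Q(\xi_i=1\mid\xi_1,\dots,\xi_{i-1})$. Then $\xi\sim Q$.

Given the earlier coordinates, $i\in B$ has probability $(p_i/2-q_i)_++(q_i-2p_i)_+$. This is zero if $p_i/2\le q_i\le2p_i$. Otherwise, since $(1-2^{-1/2})^2\ge1/12$, it is at most

$$\max(p_i,q_i)\le12(\sqrt{q_i}-\sqrt{p_i})^2\le12\,\mathrm{KL}\big(\mathrm{Ber}(q_i)\,\|\,\mathrm{Ber}(p_i)\big).$$

The last step is the usual comparison of Hellinger distance and relative entropy. Sum over $i$ and use the chain rule. ∎

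**Lemma A.4.** *Let $L\ge1$.*

*(a) Let $x^1,\dots,x^k\in\mathbb Z_{\ge0}^V$ have sum $x$, and let $A_1,\dots,A_k$ be sets of tokens. Suppose that each $A_i$ has fewer than $L+x^i(N[v])$ tokens in each $N[v]$. Suppose also that every set of at most $L$ tokens, none covered by $x$, lies in some $A_i$. Then $kLx$ is feasible.*

*(b) For every integer $\ell\ge1$, the expected cost of tokens with means $\ell w_u$ is at most $L(e\ell)^{2L}\Gamma_L(G)$.*

*Proof.* (a) The vectors $x$ and $kLx$ cover the same tokens. If $x(N[v])=0$, then any $L$ uncovered tokens in $N[v]$ would lie in one $A_i$, contradicting its bound.

If $x(N[v])\ge1$, we use that each uncovered token lies in some $A_i$. The number of uncovered tokens in $N[v]$ is then at most

$$k(L-1)+x(N[v])\le kL\,x(N[v]).$$

(b) Color the tokens independently and uniformly with $L\ell$ colors. There are $k=\binom{L\ell}{L}\le(e\ell)^L$ sets of $L$ colors. For each such set, the tokens with those colors have independent Poisson counts with means $w_u$.

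For the $i$th set, let $x^i$ be an optimal vector for its tokens, and let $A_i$ be those of its tokens that $x^i$ leaves uncovered. Any $L$ tokens use at most $L$ colors, so (a) applies. The expected cost is at most $kL\cdot k\,\Gamma_L(G)$. ∎

**Lemma A.5.** *For fixed $L$, a randomized polynomial-time algorithm approximates $\Gamma_L(G)$ within a factor $O(\ln n)$.*

*Proof.* For $L=0$, Lemma A.2 shows that the linear program $\Psi(\mathbf 1)$ suffices. For $L\ge1$ and given tokens, minimize $|x|$ over real $x\ge0$ subject to

$$\sum_{u\in N[v]}\Pi_u\big(1-x(N[u])\big)_+\le L-1+x(N[v])\qquad\text{for all }v.$$

This is a linear program after adding auxiliary variables, and it relaxes (1). Apply Lemma A.2 to $2Lx$, for an optimal $x$. The resulting $z$ covers every token on a vertex $u$ with $x(N[u])\ge1/(2L)$.

If $N[v]$ contains $j\ge L$ other tokens, the constraint gives

$$x(N[v])\ge j-L+1-\frac j{2L}\ge\frac j{2L},$$

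so $z(N[v])\ge j$. Thus $z$ is feasible, and the program is within a factor $36L\ln n$ of $\mathrm{cost}_L(\Pi)$.

The value of the program lies in $[0,n]$, and by (2) its mean is at least $c_L/(36L\ln n)$. Averaging over polynomially many samples of $\Pi$ estimates this mean within a factor of two with high probability. ∎
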